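# Must the Noise Be Heavy-Tailed? Evaluating a Conjecture on Follow-the-Perturbed-Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Tewari conjectured that follow-the-perturbed-leader can attain the minimax regret $\sqrt{KT}$ in adversarial bandits only with perturbations of Fréchet type. Such perturbations were later shown to suffice. We prove that neither of the other two extreme-value types does, however the learning rate is tuned. The proof rests on an effect resembling *bias reversal* in the study of selective labels: the higher the bar an arm must clear to be played, the more the resulting data flatter it. The same argument gives exact rates for standard perturbations. When $T$ is large relative to $K$, the optimally tuned regret is $\Theta(\sqrt{KT}(\log K\log T)^{1/4})$ for Gaussian noise and $\Theta((KT)^{3/5})$ for uniform noise. Both rates improve on the known upper bounds. Our hard instances have losses that are constant over time.

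## 1 Introduction

Follow-the-perturbed-leader (FTPL) is among the simplest algorithms for the adversarial bandit problem. It adds independent noise to a score for each of $K$ arms and plays the arm that comes out on top. The designer's main choice is the law of the noise. A long-standing question is which laws attain the minimax regret $\Theta(\sqrt{KT})$ over $T$ rounds [1, 2]. Kim and Tewari [3] sorted laws by their extreme-value type (Gumbel, Weibull or Fréchet) and conjectured that an optimal law must be of Fréchet type.

In this paper, we prove that conjecture. For every law of Gumbel or Weibull type with a density and a finite mean, the regret of optimally tuned FTPL exceeds $\sqrt{KT}$ by an unbounded factor. We then determine which log-concave laws attain $\sqrt T$ regret for fixed $K$, and we find exact rates for two families that contain the Gaussian and uniform laws.

Our argument has a parallel in an observation of Rambachan and Roth [4]. They study a decision-maker who reveals a label only when a score clears a threshold. They show that raising the threshold for a group raises the average label observed for that group, and that this comparative static survives decision noise with an increasing hazard rate. They call the effect *bias reversal*. FTPL is also a noisy threshold rule that generates its own labels, so it is natural to ask what its data say about the arms it disfavors.

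For intuition, suppose one arm always loses $1-\Delta$ and the others always lose $1$. The learner soon holds the worse arms to a high bar, and an arm that fails to clear the bar is charged nothing. Importance weighting compensates through rare and very large charges, so on a typical run a disfavored arm looks better than it is. The effect grows as the bar rises, and it keeps returning bad arms to contention. We show that this forces regret proportional to the hazard rate of the noise in its upper tail. The channel differs from that of [4], where selection acts on unobservables correlated with the label. Like them, we give a comparative static in the threshold and, for log-concave noise, use increasing hazard rates.

This paper builds on a series of upper bounds. Abernethy, Lee and Tewari [5] showed that a bounded hazard rate yields $\sqrt T$ regret, and conjectured that Gaussian noise yields linear regret. Li and Tewari [6] refuted this with a bound of $O(\sqrt{KT\log K}\log T)$, and proved $O((KT)^{2/3})$ for uniform noise. The evidence in [3] consists of barriers to two proof strategies, rather than lower bounds on regret. Honda, Ito and Tsuchiya [7] proved that Fréchet noise of shape 2 is minimax optimal, and Lee, Honda, Ito and Oh [8, 9] extended this to broad classes of Fréchet-type laws. Wei [10] generalizes the bounded-hazard condition to linear bandits. To our knowledge, neither the necessity of Fréchet tails nor a tight Gaussian or uniform rate was known. Our results include a $\sqrt{KT\log K}$ lower bound for Exp3, which is FTPL with Gumbel noise. We claim no priority for that special case, and the erratic behavior of its estimates is well documented [11, Chapter 11].

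Our analysis has some limits. The perturbations are i.i.d. across arms, and their law does not depend on $K$ or $T$ except through its scale. The learning rate is constant or follows a schedule such as $t^{-1/2}$. We study the standard estimators, without clipping or forced exploration. Laws with no extreme-value type are covered by our main theorem only if they satisfy condition (2) below.

Section 2 sets out the model. Section 3 proves the reversal result and the conjecture, and Section 4 gives extensions. Section 5 applies the results to Gaussian and uniform noise. Longer calculations appear in the Appendix.

## 2 A Model of Perturbed Decisions

### 2.1 The bandit problem

There are $K\ge2$ arms and $T\ge2$ rounds. Losses $\ell_{t,j}\in[0,1]$ are fixed in advance. In round $t$ the learner plays an arm $I_t$ and observes only $\ell_{t,I_t}$. Its regret is
$$\mathbb E\sum_{t}\ell_{t,I_t}-\min_j\sum_t\ell_{t,j}.$$

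### 2.2 The learner's decisions

The perturbation $Z$ has density $f$, distribution function $F$, tail $\bar F=1-F$, and $\mathbb E|Z|<\infty$. The learner has a learning rate $\eta>0$ and loss estimates $\hat L_t\in\mathbb R^K$, with $\hat L_1=0$. Its scores are $x_t=-\eta\hat L_t$. It draws fresh independent copies of $Z$ and plays
$$I_t=\arg\max_j\,(x_{t,j}+Z_{t,j}).$$
Let $p_{t,j}=p_j(x_t)$ be the probability that $I_t=j$ given the past. The learner adds $\ell_{t,I_t}W_t$ to the estimate of the arm played. Given the past and $I_t=j$, the weight satisfies
$$W_t\ge1,\qquad \mathbb EW_t=1/p_{t,j},\qquad \mathbb EW_t^2\le 2/p_{t,j}^2. \tag{1}$$
This covers exact importance weights and untruncated geometric resampling [7, 12].

Let $R(\eta)$ be the supremum of the regret over all losses, and let $R^*(K,T)=\inf_\eta R(\eta)$. Define
$$G_K(y)=\mathbb P\Big(\max_{2\le j\le K}Z_j-Z_1>y\Big),\qquad G=G_2 .$$
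We use four elementary properties.

- **(P1)** $\mathbb E\hat L_{t,j}\le\sum_{s<t}\ell_{s,j}$. The inequality can be strict because $p_{s,j}$ may vanish.
- **(P2)** If $x_l\ge x_j$, then $p_l(x)\ge p_j(x)$. To see this, swap $Z_j$ and $Z_l$.
- **(P3)** If $n$ of the arms $j\ge2$ have $x_1-x_j\le y$, then $1-p_1(x)\ge \frac{n}{K-1}G_K(y)$. This holds because $\mathbb E[1-F(Z_1+y)^n]$ is concave in $n$ and vanishes at $n=0$.
- **(P4)** $R(\eta)\ge1/2$. Use losses $(0,1,\dots,1)$ in the first round and zero afterwards.

### 2.3 The perturbation law

For $i\ge1$, let $q_i=\inf\{z:\bar F(z)\le2^{-i}\}$ and $d_i=q_{i+1}-q_i>0$. The tail halves over a distance $d_i$, so $1/d_i$ is proportional to an average hazard rate. We call $F$ *light-tailed* if
$$0<\liminf_{i\to\infty}\frac{d_{i+1}}{d_i}\le\limsup_{i\to\infty}\frac{d_{i+1}}{d_i}\le1. \tag{2}$$
Throughout, we write
$$m=\lceil\log_2K\rceil,\qquad s_K=q_{m+3}-q_1,\qquad \rho_K=s_K/d_m .$$
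A law is of Gumbel, Weibull or Fréchet *type* if it lies in the corresponding maximum domain of attraction.

**Lemma 1.** *Every law of Gumbel or Weibull type is light-tailed, and $\rho_K\to\infty$ for every light-tailed law. If $f$ is log-concave, then $F$ is light-tailed and $\rho_K\ge\log_2K$.*

*Proof.* See Appendix A.1. $\Box$

Positive constants $c$ and $C$ depend only on $F$ and may change from line to line. We write $\asymp$ for equality up to such constants.

## 3 Baseline results

### 3.1 Reversal in the loss estimates

The *$\Delta$-instance* gives arm 1 loss $1-\Delta$ and every other arm loss $1$ in all rounds. On this instance,
$$R(\eta)\ge\Delta\sum_t\mathbb E[1-p_{t,1}].$$
We measure how much the data flatter the arms by the *optimism*
$$\mathcal O=(1-\Delta)T-\mathbb E\min_j\hat L_{T+1,j}.$$

Fix a bar $y\ge0$ and a nonincreasing function $\Gamma:[y,\infty)\to[0,1]$. Say that arm $j$ is *disfavored relative to arm $l$* in round $t$ if
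$$x_{t,l}-x_{t,j}\ge y\quad\text{and}\quad p_{t,j}\le\Gamma(x_{t,l}-x_{t,j}).$$
Define a *ladder* by $y_0=y$ and $y_{i+1}=y_i+\eta/(2\Gamma(y_i))$, with $1/0=\infty$. Its *length* $N$ is the first $i\ge1$ with $y_i\ge128\eta T$. Roughly, $N$ counts the observed losses needed to remove a disfavored arm for good.

Raising $y$ or lowering $\Gamma$ can only shorten the ladder. The next result says that each round of disfavor contributes about $1/N$ to the optimism. A stricter bar therefore gives a larger guaranteed contribution.

**Theorem 1.** *On the $\Delta$-instance, let $D_{jl}$ be the number of rounds in which $j$ is disfavored relative to $l\ne j$. Then*
$$\mathbb ED_{jl}\le 2N(\Delta T+\mathcal O)+\frac T{128}. \tag{3}$$
*Moreover,*
$$N\le\frac4\eta\int_y^\infty\Gamma(v)\,dv+\log_2T+10. \tag{4}$$

*Proof.* Let $\sigma(v)=\frac1N\#\{1\le i\le N:y_i>v\}$. This function is nonincreasing and takes values in $[0,1]$. Put
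$$S(x)=x_l-\int_0^{x_l-x_j}\sigma(u)\,du .$$
Then $S(0)=0$ and $S(x)\le\max(x_j,x_l)$.

Condition on the past at round $t$, and write $v=x_{t,l}-x_{t,j}$ and $p=p_{t,j}$. As $x_l$ falls, $S$ falls at rate at most $1-\sigma(v)$. By (1), plays of arm $l$ therefore contribute at most $\eta(1-\sigma(v))$ to the expected decrease of $S$. Plays of arm $j$ contribute nothing if $p=0$. Otherwise, by Jensen's inequality, they contribute at most
$$p\,\mathbb E\int_v^{v+\eta W_t}\sigma\ \le\ p\int_v^{v+\eta/p}\sigma\ \le\ \eta\sigma(v).$$
The expected decrease is thus always at most $\eta$.

Now suppose that $j$ is disfavored and $v<128\eta T$. Then $v\in[y_i,y_{i+1})$ for some $i<N$, and $p\le\Gamma(y_i)$. If $p>0$, the second half of $[v,v+\eta/p]$ lies at or beyond $y_{i+1}$, where $\sigma\le\sigma(v)-1/N$. Arm $j$ then contributes at most $\eta\sigma(v)-\eta/(2N)$. The same bound holds if $p=0$, because $\sigma(v)\ge1/N$.

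Let $D'$ count these rounds. Summing over $t$ gives
$$-\eta T+\frac{\eta}{2N}\mathbb ED'\le\mathbb ES(x_{T+1})\le-\eta(1-\Delta)T+\eta\mathcal O .$$
Since $x_{t,l}-x_{t,j}\le\eta\hat L_{t,j}$, (P1) and Markov's inequality give $\mathbb E[D_{jl}-D']\le T/128$. This proves (3).

For (4), assume $N\ge3$. Since $y_{N-1}<128\eta T$, we have $\Gamma(y_{N-2})>1/(256T)$. Hence at most $\log_2(256T)$ of the indices $i\le N-3$ have $\Gamma(y_{i+1})<\Gamma(y_i)/2$. Each of the other indices $i\le N-3$ has $\int_{y_i}^{y_{i+1}}\Gamma\ge\eta/4$. $\Box$

We will use (3) in the following form. For any real $\bar N\ge N$,
$$\Delta=\frac1{256\bar N}\ \text{ and }\ \mathcal O\le2\Delta T\quad\Longrightarrow\quad\mathbb ED_{jl}\le\frac T{32}. \tag{5}$$
So when optimism is limited, no arm can be disfavored for long. The next lemma supplies two such limits.

**Lemma 2.** *On the $\Delta$-instance:*

*(a) If $R(\eta)<\Delta^2T/3$, then $\mathcal O\le2\Delta T$.*

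*(b) $\mathcal O\le s_K/\eta+32\eta BT$, where $B=\max_{1\le i\le m+2}2^i/d_i$.*

*Proof.* For (a), the quantity $\min_j\hat L_{t,j}$ never decreases. It rises by at least $1-\Delta$ whenever $I_t=1$ and arm 1 uniquely minimizes $\hat L_{t+1}$. If arm 1 is not the unique minimizer, then $p_{t+1,1}\le1/2$ by (P2). The expected number of rounds failing either condition is therefore at most $R(\eta)/\Delta+2R(\eta)/\Delta+1$, where the last term covers $t=T$. Thus $\mathcal O\le\Delta T+1$. Finally, $\Delta T\ge\Delta^2T>3R(\eta)>1$ by (P4).

Part (b) is proved in Appendix A.2. $\Box$

### 3.2 Light tails are not minimax optimal

Reversal penalizes a large learning rate. A small one is penalized because the learner is slow to move away from its initial scores.

**Lemma 3.** $R(\eta)\ge\frac1{136}\min\{T,\ s_K/\eta\}$.

*Proof.* Give arm 1 loss $0$ and all other arms loss $\theta=\min\{1,s_K/(2\eta T)\}$ in every round. By (P1) and Markov's inequality, $x_{t,1}-x_{t,j}\le s_K$ with probability at least $1/2$. By (P3), the regret is at least $\theta T\,G_K(s_K)/2$. Since $K-1\ge2^{m-1}$,
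$$G_K(s_K)\ge\mathbb P(Z_1\le q_1)\,\mathbb P\Big(\max_{j\ge2}Z_j>q_{m+3}\Big)\ge\tfrac12\big(1-e^{-1/16}\big)>\tfrac1{34}.\qquad\Box$$

The two costs turn out to be of order $s_K/\eta$ and $\eta KT/d_m$. Their product is $\rho_KKT$, whatever the learning rate. This gives our main result.

**Theorem 2.** *Let $F$ be light-tailed. There are $c>0$ and $K_0$, depending only on $F$, such that for all $K\ge K_0$ and $T\ge2$,*
$$R^*(K,T)\ge c\min\Big\{\sqrt{\rho_K\,KT},\ \frac{T}{\log^2T}\Big\}.$$

*Proof.* By (2), there is $A\ge1$ such that for all $i\ge1$ and $k\ge0$,
$$A^{-k}d_i\le d_{i+k}\le A(3/2)^kd_i. \tag{6}$$
Write $d=d_m$. Then (6) gives $B\le8A^2K/d$.

Let $\eta_0=\sqrt{s_Kd/(KT)}$. If $\eta\le\eta_0$, the claim follows from Lemma 3. Assume that $\eta>\eta_0$. Then $s_K/\eta\le\eta KT/d$, so Lemma 2(b) gives, on every $\Delta$-instance,
$$\mathcal O\le257A^2\,\eta KT/d. \tag{7}$$

We apply Theorem 1 to pairs of bad arms. Let $n=\lfloor(K-1)/2\rfloor$, and let $Z^{(n)}$ be the maximum of $n$ independent copies of $Z$, also independent of $Z$. Take $y=0$ and
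$$\Gamma(v)=\min\big\{\varepsilon/n,\ \mathbb P(Z>Z^{(n)}+v)\big\}. \tag{8}$$
Set $\delta=2^{-19}A^{-2}$. Lemma 4 in Appendix A.3 provides $\varepsilon\in(0,1)$ and $K_0\ge4$, depending only on $F$, such that $\int_0^\infty\Gamma\le\delta d/K$ for $K\ge K_0$. By (4), we may take
$$\bar N=2\max\Big\{\frac{4\delta d}{\eta K},\ \log_2T+10\Big\},\qquad\Delta=\frac1{256\bar N}.$$

Consider a round with $1-p_{t,1}\le\varepsilon$, and sort arms $2,\dots,K$ by decreasing score. Let $l$ precede $j$, with neither among the first $n$. By (P2), $p_{t,j}\le\varepsilon/n$. To be played, arm $j$ must also beat $n$ arms whose scores are at least $x_{t,l}$. Hence $j$ is disfavored relative to $l$.

There are $\binom{K-1-n}{2}\ge(K-1)(K-2)/16$ such pairs. If $\mathcal O\le2\Delta T$, averaging (5) over all ordered pairs of bad arms shows that at most $T/2$ rounds have $1-p_{t,1}\le\varepsilon$, in expectation. Therefore
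$$\mathcal O\le2\Delta T\quad\Longrightarrow\quad R(\eta)\ge\varepsilon\Delta T/2. \tag{9}$$

Suppose the first term attains the maximum in $\bar N$. Then $2\Delta T=512A^2\eta KT/d$, which is at least $\mathcal O$ by (7). So (9) gives
$$R(\eta)\ge c\,\eta_0KT/d=c\sqrt{\rho_KKT}.$$
Otherwise $\Delta\ge c/\log T$. Lemma 2(a) and (9) then give $R(\eta)\ge\min\{\Delta^2T/3,\ \varepsilon\Delta T/2\}\ge cT/\log^2T$. $\Box$

Combining Theorem 2 with Lemma 1 yields the conjecture.

**Corollary 1.** *If $F$ is of Gumbel or Weibull type, then*
$$\inf_{T\ge K^2}\frac{R^*(K,T)}{\sqrt{KT}}\to\infty\qquad\text{as }K\to\infty.$$
*Thus, of the three extreme-value types, only the Fréchet type can be minimax optimal. If $f$ is log-concave, then $R^*(K,T)\ge c\min\{\sqrt{KT\log K},\,T/\log^2T\}$ for all $K\ge K_0$.*

No smoothness of the density is required, and the left tail only needs to be integrable.

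## 4 Extensions

### 4.1 Decreasing learning rates

The positive results in [7, 8] use a rate $\eta_t\propto t^{-1/2}$. Theorem 2 also holds for that schedule, so the positive and negative results concern the same algorithm.

**Proposition 1.** *The lower bound of Theorem 2 holds when round $t$ uses the scores $-\eta_t\hat L_t$, for any deterministic $\eta_1\ge\dots\ge\eta_T>0$ with $\sum_t\eta_t\le2T\eta_T$.*

*Proof.* See Appendix A.4. $\Box$

### 4.2 Bounds for a general law

To find the dependence on $T$, we compare each bad arm with the best arm and place the bar far out in the tail.

**Proposition 2.** *Let $y\ge0$, and let $\bar N$ be at least the length of the ladder with bar $y$ and $\Gamma=G$. For an absolute constant $c>0$,*
$$R(\eta)\ge c\min\big\{T\,G_K(y)/\bar N,\ T/\bar N^2\big\}.$$

*Proof.* Take $\Delta=1/(256\bar N)$. By Lemma 2(a), either $R(\eta)\ge\Delta^2T/3$ or $\mathcal O\le2\Delta T$. Assume the latter. We always have $p_{t,j}\le G(x_{t,1}-x_{t,j})$. So by (5), each $j\ge2$ has $x_{t,1}-x_{t,j}\ge y$ in at most $T/32$ rounds, in expectation. By (P3), $R(\eta)\ge\frac{31}{32}\Delta T\,G_K(y)$. $\Box$

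The corresponding upper bound uses the potential argument of [5]. As in [6], an unbounded hazard rate must be offset by the rarity of the plays at which it is large. Arm $j$ is played when $Z_j$ exceeds the threshold $M_j=\max_{l\ne j}(x_l+Z_l)-x_j$. Write
$$p_j(x)=\mathbb E\bar F(M_j),\qquad r_j(x)=\mathbb Ef(M_j),\qquad\mu_K=\mathbb E\max_{j\le K}Z_j-\mathbb EZ .$$

**Proposition 3.** *Let $\pi>0$. Suppose that $r_j(x)\le(\pi/\eta)\,p_j(x)$ for all $j$ and $x$ with $p_j(x)\ge\pi$. Then $R(\eta)\le\mu_K/\eta+2\pi KT$.*

*Proof.* Let $\Phi(x)=\mathbb E\max_j(x_j+Z_j)$, and let $P(v)=p_j(x-ve_j)$, where $e_j$ is the $j$th unit vector. Then $P(0)-P(v)=\int_0^vr_j(x-ue_j)\,du$. While $P\ge\pi$, it falls at rate at most $\pi P(0)/\eta$. Afterwards it can fall by at most $\pi$. Hence $P(v)\ge p_j-\pi-v\pi p_j/\eta$, where $p_j=p_j(x)$, and
$$\Phi(x)-\Phi(x-ae_j)=\int_0^aP(v)\,dv\ge ap_j-a\pi-\frac{a^2\pi p_j}{2\eta}.$$
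Put $a=\eta\ell_{t,j}W_t$ and use (1). The conditional expected decrease of $\Phi$ in round $t$ is at least $\eta\sum_jp_{t,j}\ell_{t,j}-2\eta\pi K$. Now sum over $t$, and use (P1) and $\Phi(x_{T+1})\ge x_{T+1,i}+\mathbb EZ$ for the best arm $i$. $\Box$

### 4.3 When square-root regret is attainable

Although the conjecture in [5] was too strong, unbounded hazard rates do carry a cost. Both tails matter, because a disfavored arm is played either when its own noise is high or when the leader's noise is low.

**Theorem 3.** *Let $f$ be log-concave and fix $K\ge2$. If $f/\bar F$ or $f/F$ is bounded on the interior of the support, then $R^*(K,T)=O(\sqrt T)$. Otherwise $R^*(K,T)/\sqrt T\to\infty$.*

*Proof.* If $f\le H\bar F$, then $r_j\le Hp_j$. If $f\le HF$, the distribution function $F_M$ of $M_j$ satisfies $F_M'\le KHF_M$, so
$$r_j=\int fF_M'\le KH\int fF_M=KHp_j .$$
In either case, apply Proposition 3 with $\eta=T^{-1/2}$ and $\pi=KH\eta$.

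For the converse, let $T>8$ and choose $y_T>0$ with $G(y_T)=T^{-1/3}$. By Prékopa's theorem [13], $G$ is log-concave, so $Z_2-Z_1$ has an increasing hazard rate. Since $G(0)=1/2$, this rate is at least
$$h_T=\log(T^{1/3}/2)/y_T$$
beyond $y_T$. Thus $\int_{y_T}^\infty G\le T^{-1/3}/h_T$. By (4), whenever $\eta\ge\eta_0$ the ladder with bar $y_T$ has length
$$N\le\frac{4T^{-1/3}}{\eta_0h_T}+\log_2T+10. \tag{10}$$

The ratios $f/\bar F$ and $f/F$ are monotone. If both are unbounded, then both tails of $Z$ decay faster than every exponential. So does $G(y)\le\bar F(y/2)+F(-y/2)$, and therefore $h_T\to\infty$.

Fix $a>0$ and set $\eta_0=a/\sqrt T$. For $\eta\ge\eta_0$, (10) gives $N=o(T^{1/6})$. Proposition 2 with $G_K\ge G$ then shows that $R(\eta)/\sqrt T\to\infty$, uniformly over such $\eta$. For $\eta<\eta_0$, Lemma 3 gives $R(\eta)\ge s_K\sqrt T/(136a)$ when $T$ is large. Now let $a\to0$. $\Box$

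## 5 Application: Gaussian and Uniform Perturbations

For two standard families, our bounds match in both $K$ and $T$.

**Theorem 4.**

*(a) Let $f(z)\propto e^{-|z|^\beta}$ with $\beta\ge1$. For all sufficiently large $T$ and all $2\le K\le T/\log^5T$,*
$$R^*(K,T)\asymp\sqrt{KT\,(\log K)^{1/\beta}(\log T)^{1-1/\beta}}.$$

*(b) Let $Z\sim\mathrm{Beta}(a,b)$ with $a,b\ge1$, and put $\gamma=a+b$. For all $K\ge2$ and $T\ge K^{2\gamma}$,*
$$R^*(K,T)\asymp(KT)^{(\gamma+1)/(2\gamma+1)}.$$

*Proof.* See Appendix A.5. $\Box$

Up to scale, Gaussian noise is the case $\beta=2$. Uniform noise is the case $a=b=1$. Table 1 compares these rates with earlier bounds.

**Table 1: Regret of optimally tuned FTPL**

| Perturbation | Earlier upper bound [6] | Exact rate | Range |
|---|---|---|---|
| Gaussian | $\sqrt{KT\log K}\,\log T$ | $\sqrt{KT}\,(\log K\log T)^{1/4}$ | $K\le T/\log^5T$, $T$ large |
| Uniform | $(KT)^{2/3}$ | $(KT)^{3/5}$ | $T\ge K^4$ |

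In particular, neither law attains $\sqrt T$ regret, even with two arms.

## 6 Conclusion

We showed that FTPL cannot be minimax optimal with noise of Gumbel or Weibull type, and we found its exact regret under Gaussian and uniform noise. Selective labels drive these lower bounds. An arm that the learner disfavors tends to look better than it is, and lighter tails bring it back into play more often.

Hazard rates entered the analysis of FTPL as a device for proving upper bounds. Our results show that they measure a cost the algorithm really pays, even when the losses never change. It remains open to characterize the optimal laws among those with no extreme-value type, and to treat learning rates that adapt to the data.

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

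[3] B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019. arXiv:1902.00610.

[4] A. Rambachan and J. Roth. Bias in, bias out? Evaluating the folk wisdom. arXiv:1909.08518, 2019.

[5] J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. *NeurIPS*, 2015. arXiv:1512.04152.

[6] Z. Li and A. Tewari. Beyond the hazard rate: More perturbation algorithms for adversarial multi-armed bandits. *Journal of Machine Learning Research*, 18, 2018. arXiv:1702.05536.

[7] J. Honda, S. Ito and T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. *ALT*, 2023.

[8] J. Lee, J. Honda, S. Ito and M. Oh. Follow-the-perturbed-leader with Fréchet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds. *COLT*, 2024.

[9] J. Lee, J. Honda, S. Ito and M. Oh. Revisiting follow-the-perturbed-leader with unbounded perturbations in bandit problems. arXiv:2508.18604, 2025.

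[10] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, 2016.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[14] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[15] T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2), 1976.

## A Proofs of Additional Results

### A.1 Proof of Lemma 1

Let $U(t)=\inf\{z:\bar F(z)\le1/t\}$. By [14, Theorem 1.1.6], $F$ has extreme-value index $\xi$ if and only if there is a positive function $a$ such that
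$$\frac{U(tx)-U(t)}{a(t)}\to\frac{x^\xi-1}{\xi}\qquad\text{as }t\to\infty,\text{ for all }x>0.$$
The limit is read as $\log x$ when $\xi=0$. Taking $t=2^i$ and $x=2,4$ gives $d_{i+1}/d_i\to2^\xi$. The Gumbel and Weibull types are $\xi=0$ and $\xi<0$, so (2) holds for both.

Under (2), $\liminf_m d_{m-i}/d_m\ge1$ for each fixed $i\ge0$. Since $s_K\ge d_1+\dots+d_m$, it follows that $\rho_K\to\infty$.

If $f$ is log-concave, then $J(u)=f(\bar F^{-1}(u))$ is positive and concave on $(0,1)$, because its derivative $-(\log f)'(\bar F^{-1}(u))$ is nonincreasing. Hence $\frac12J(u)\le J(u/2)\le\frac32J(u)$ for $u\le1/2$. Also,
$$d_i=\int_{2^{-i-1}}^{2^{-i}}\frac{du}{J(u)},\qquad d_{i+1}=\int_{2^{-i-1}}^{2^{-i}}\frac{du}{2J(u/2)}.$$
So $d_i/3\le d_{i+1}\le d_i$. This gives (2) and $s_K\ge md_m$. $\Box$

### A.2 Proof of Lemma 2(b)

We use a smoothed form of the Lai–Robbins bound on an expected maximum [15]. It is also an implicitly normalized potential in the sense of [2].

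Let $g=1$ on $(-\infty,q_1]$ and $g=0$ on $[q_{m+3},\infty)$. Set $g(q_i)=2^{1-i}$ for $1\le i\le m+2$, and interpolate linearly. Then
$$\bar F\le g+\frac1{4K},\qquad |g'|\le8B\bar F^2\ \text{ almost everywhere}.$$
The first bound holds because $\bar F\le g$ up to $q_{m+2}$ and $\bar F\le2^{-m-2}$ beyond it. For the second, on $[q_i,q_{i+1}]$ with $i\le m+2$ we have $|g'|\le2^{1-i}/d_i\le2B\,4^{-i}$ and $\bar F\ge2^{-i-1}$.

Define the convex functions
$$\phi(u)=4\int_u^\infty g,\qquad\Theta(x)=\min_\lambda\Big\{\lambda+\sum_j\phi(\lambda-x_j)\Big\}-q_1 .$$
Let $\lambda$ be a minimizer and put $u_j=\lambda-x_j$. The first-order condition says that the numbers $w_j=4g(u_j)$ sum to one. In particular $u_j\ge q_1$ for all $j$, so $\Theta(x)\ge\max_jx_j$. The choice $\lambda=q_{m+3}$ shows that $\Theta(0)\le s_K$.

We also have $\sum_j\bar F(u_j)\le1/2$. Arm $j$ is played if it is the only arm with $x_j+Z_j>\lambda$, so
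$$p_j(x)\ge\bar F(u_j)/2 .$$
In particular, $w_j>0$ implies $p_j(x)>0$.

Keep $\lambda$ fixed and expand $\phi$. Since $\bar F$ is nonincreasing, for every $a\ge0$,
$$\Theta(x-ae_j)-\Theta(x)\le\phi(u_j+a)-\phi(u_j)\le-aw_j+16a^2B\bar F(u_j)^2 .$$
Put $a=\eta\ell_{t,j}W_t$ and use (1). Conditionally on the past,
$$\begin{aligned}\mathbb E\Theta(x_{t+1})-\Theta(x_t)&\le-\eta\sum_jw_j\ell_{t,j}+32\eta^2B\sum_{j:\,p_{t,j}>0}\frac{\bar F(u_j)^2}{p_{t,j}}\\&\le-\eta(1-\Delta)+32\eta^2B.\end{aligned}\tag{11}$$
Summing over $t$ gives $-\eta\,\mathbb E\min_j\hat L_{T+1,j}\le s_K-\eta(1-\Delta)T+32\eta^2BT$, which is the claim. $\Box$

### A.3 The integral in the proof of Theorem 2

**Lemma 4.** *Let $F$ be light-tailed. For each $\delta>0$ there are $\varepsilon\in(0,1)$ and $K_0\ge4$ such that the function (8) satisfies $\int_0^\infty\Gamma\le\delta d_m/K$ for all $K\ge K_0$.*

*Proof.* For $K\ge4$ we have $n\ge K/4\ge2^{m-3}$. Fix an integer $1\le k<m$, and let $v_0$ be the length of the interval $Q=[q_{m-k},q_{m+k}]$. The quantity $(Z-Z^{(n)}-v_0)_+$ is at most the length of $[Z^{(n)},Z)\setminus Q$. Hence
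$$\int_0^\infty\Gamma\le\frac{\varepsilon v_0}{n}+\mathbb E(Z-Z^{(n)}-v_0)_+\le\frac{4\varepsilon v_0}K+\int_{\mathbb R\setminus Q}F^n\bar F .$$
We split the last integral into three parts. Using (6) and $2^{-m}\le1/K$,
$$\int_{q_{m+k}}^\infty F^n\bar F\le\sum_{i\ge k}2^{-m-i}d_{m+i}\le\frac{d_m}K\,A\sum_{i\ge k}(3/4)^i,$$
$$\int_{q_1}^{q_{m-k}}F^n\bar F\le\sum_{i=k+1}^{m-1}e^{-2^{i-4}}\,2^{i-m}d_{m-i}\le\frac{d_m}K\sum_{i>k}(2A)^ie^{-2^{i-4}},$$
$$\int_{-\infty}^{q_1}F^n\bar F\le2^{1-n}\,\mathbb E(q_1-Z)_+ .$$

Choose $k$ so that each of the first two bounds is at most $\delta d_m/(4K)$. By (6), $v_0/d_m$ is bounded in terms of $k$ and $A$. We can therefore choose $\varepsilon$, independent of $K$, with $4\varepsilon v_0\le\delta d_m/4$. Finally, $d_m\ge A^{-m}d_1$ decays at most polynomially in $K$, while the third bound decays exponentially. That bound is thus at most $\delta d_m/(4K)$ for large $K$. $\Box$

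### A.4 Proof of Proposition 1

Put $\eta=\eta_{T+1}=\eta_T$, and continue to write $x_t=-\eta\hat L_t$. We check each ingredient of Theorem 2.

Theorem 1 uses only (1) and (P1), and Lemma 2(a) uses only (1), (P2) and (P4). None of these is affected. The bound $p_{t,j}\le\Gamma(x_{t,l}-x_{t,j})$ for the function (8) still holds, since $\eta_t\ge\eta$ only widens the gaps between scores. In Lemma 3 we have $t\eta_t\le\sum_s\eta_s\le2\eta T$, so the proof goes through with $\theta$ halved.

For Lemma 2(b), track $\Theta(-\eta_t\hat L_t)/\eta_t$. By (11), the update in round $t$ changes it by at most $-(1-\Delta)+32\eta_tB$ in expectation. Convexity and $\Theta(0)\le s_K$ give
$$\frac{\Theta(-\eta_{t+1}L)}{\eta_{t+1}}\le\frac{\Theta(-\eta_tL)}{\eta_t}+s_K\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big).$$
Summing yields $\mathcal O\le s_K/\eta+64\eta BT$. The constant $257$ in (7) becomes $513$, and the proof of Theorem 2 applies with $\delta$ halved. $\Box$

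### A.5 Proof of Theorem 4

**Part (a).** Let $\mathcal R$ be the claimed rate, and put $H=(\log T)^{1-1/\beta}$ and $\eta_0=\mathcal R/(KTH)$. Then $(\log K)^{1/\beta}/\eta_0=\mathcal R$, and
$$c\sqrt{KT}\le\mathcal R\le\sqrt{KT\log T}\le T/\log^2T .$$
The standard tail estimate $f(z)/\bar F(z)\asymp(1+z)^{\beta-1}$ for $z\ge0$ gives $s_K\asymp(\log K)^{1/\beta}$ and $\mu_K\le C(\log K)^{1/\beta}$.

*Upper bound.* Write $p=p_j(x)$, choose $z\ge0$ with $\bar F(z)=p/2$, and let $h=f(z)/\bar F(z)$. Below $z$ we have $f\le h\bar F$, because the hazard rate increases. Above $z$ we have $f\le f(z)=hp/2$. Therefore
$$r_j\le\tfrac32hp\le Cp\,\log^{1-1/\beta}(e/p).$$
Since $\eta_0\ge T^{-2}$ for large $T$, Proposition 3 applies with $\pi=C\eta_0H$ for a large enough $C$. It gives $R(\eta_0)\le C\mathcal R$.

*Lower bound.* If $K>T^{1/10}$, then $\mathcal R\asymp\sqrt{KT\log K}$ and Corollary 1 applies. If $\eta\le\eta_0$, Lemma 3 applies. So let $K\le T^{1/10}$ and $\eta>\eta_0$, and use the bar $y_T$ from the proof of Theorem 3.

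From $G(y)\le2\bar F(y/2)$ we get $y_T\le C(\log T)^{1/\beta}$, so $h_T\ge cH$. By (10), we may take $\bar N=CKT^{2/3}/\mathcal R$. Here the logarithmic terms are absorbed because $KT^{2/3}/\mathcal R\ge T^{1/6}/\sqrt{\log T}$.

By symmetry, $\mathbb P(Z_j-Z_1>y_T,\ Z_j>y_T/2)\ge G(y_T)/2$ and $\bar F(y_T/2)^2\le G(y_T)$. The latter gives $K\bar F(y_T/2)\le1/2$ for large $T$. For $j\ge2$, the events
$$\{Z_j-Z_1>y_T,\quad Z_j>y_T/2,\quad Z_l\le y_T/2\text{ for all }l\ne1,j\}$$
are disjoint, and each has probability at least $G(y_T)/4$. Hence $G_K(y_T)\ge(K-1)T^{-1/3}/4$, and so $TG_K(y_T)/\bar N\ge c\mathcal R$. Also,
$$T/\bar N^2\ge cT^{2/3}/K\ge cT^{17/30},$$
which exceeds $\mathcal R\le T^{11/20}\sqrt{\log T}$ for large $T$. Proposition 2 now gives $R(\eta)\ge c\mathcal R$.

**Part (b).** Put $\kappa=(KT)^{-1/(2\gamma+1)}$ and $\eta_0=\kappa^{\gamma+1}$. The hypothesis on $T$ says that $K\kappa\le1$. The claimed rate is $1/\eta_0=KT\kappa^\gamma$, which is at most $T$. On $[0,1]$ we have $F(z)\asymp z^a$ and $\bar F(z)\asymp(1-z)^b$. Consequently $f\le CF^{1-1/a}$ and $f\le C\bar F^{1-1/b}$.

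*Upper bound.* Let $p=p_j(x)>0$, and put $u=p^{b/\gamma}$ and $v=p^{a/\gamma}$. The distribution function of $M_j$ is a product $F_M=\prod_{l\ne j}F_l$ of translates of $F$. We split $r_j=\int f\,dF_M$ into three regions.

- Where $\bar F\ge u$, we have $f\le Cu^{-1/b}\bar F$. This region contributes at most $Cp^{1-1/\gamma}$.
- Where $F_M\ge v$, we have $F_M'\le CF_M\sum_lF_l^{-1/a}\le CF_M(K+v^{-1/a})$. The second step uses $\sum_l(t_l-1)\le\prod_lt_l-1$ for $t_l\ge1$. Since $\int fF_M=p$, this region contributes at most $C(K+p^{-1/\gamma})p$.
- The remaining region has $dF_M$-mass at most $v$, and $f\le Cu^{1-1/b}$ on it. It contributes at most $Cp^{1-1/\gamma}$.

Thus $r_j/p\le C(K+p^{-1/\gamma})$, which is at most $C/\kappa$ when $p\ge\kappa^\gamma$. Proposition 3, with $\pi=C\kappa^\gamma$ and $\mu_K\le1$, gives $R(\eta_0)\le C/\eta_0$.

*Lower bound.* For $\eta\le\eta_0$, use Lemma 3 and $s_K\ge d_1$. For $\eta>\eta_0$, take the bar $y=1-\theta\kappa$, where $\theta\in(0,1)$ is a small constant. Then
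$$G(y)\le F(\theta\kappa)\,\bar F(1-\theta\kappa)\le C(\theta\kappa)^\gamma .$$
For small enough $\theta$, this gives $\eta/(2G(y))\ge\theta\kappa$. So $y_1\ge1$, $G(y_1)=0$, and the ladder has length at most 2. Since $K\kappa^b\le1$,
$$G_K(y)\ge F(\theta\kappa/2)\big(1-F(1-\theta\kappa/2)^{K-1}\big)\ge cK\kappa^\gamma .$$
Proposition 2 gives $R(\eta)\ge c\min\{KT\kappa^\gamma,\,T\}=c/\eta_0$. $\Box$
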